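\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\thetav}{\bm{\theta}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\Sigmav}{\bm{\Sigma}}
\newcommand{\Deltav}{\bm{\Delta}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{The Sample Complexity Of Time-Varying Markov Random Fields
With Smooth Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

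\begin{document}
\maketitle

\begin{abstract}
A network that changes over time can be estimated by pooling
observations from nearby time points. Kolar and Xing (2009) justified
this for Ising models, assuming that both the parameters and the
covariances are smooth in time. For Gaussian models the assumption on
the covariances is enough. In this paper, we determine the price of
keeping only that assumption in the Ising model. For $p$ nodes,
bounded degree and edges of constant strength, order $\sqrt p\log p$
observations are necessary and sufficient to recover the graph at a
given time with error probability $1/p$. With smooth parameters,
order $\log p$ observations suffice. The lower bound holds for every
estimator and for any fixed number of bounded derivatives. Order
$\sqrt p$ observations remain necessary when the covariance matrix is
an affine function of time with a known slope.
\end{abstract}

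\section{Introduction}

Gene expression time courses and voting records typically provide one
observation for each state of an evolving network. To learn the
network at a given time, one must assume that something changes
slowly. In a Markov random field there are two natural candidates:
\begin{itemize}
\item {\it The parameters.} They define the graph, but their
  smoothness is hard to assess before the model has been fitted.
\item {\it The covariances.} They can be followed directly in the
  data, and in an Ising model without external field they determine
  the whole distribution.
\end{itemize}

\citet{KX09} analyzed the kernel-smoothed logistic regression of
\citet{KSAX10} under a condition, their A3, which bounds two
derivatives of every parameter {\it and} of every covariance. For
bounded degree and edges of constant strength, and under dependency
and incoherence conditions, they recover the graph from
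$n\gg\log^{3/2}p$ observations. For Gaussian models, whose study in
this setting goes back to \citet{ZLW10}, it is enough to assume that
the covariances are smooth \citep[see, for example,][]{WK14,XCW20}.
One may therefore hope to remove the parameter half of A3. On the
other hand, Kolar and Xing remark that the discrete case is much
harder to analyze than the Gaussian one.

The main contribution of this paper is to show that the difference
lies in the problem itself. The parameter half of A3 alone permits
recovery from $\mathcal O(\log p)$ observations, with no incoherence
condition. With the covariance half alone, the minimax sample size is
of order $\sqrt p\log p$, and bounding more derivatives does not
reduce it.

The earlier lower bounds that we know for sparse models, whether
static \citep{SW12} or smoothly varying \citep{LKL18}, depend on the
dimension through $\log p$. The closest construction is that of
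\citet{BM11}, who give two static Ising models with different graphs
and with covariances that agree up to $\mathcal O(p^{-1/2})$. One of
their graphs has degree $p-2$, and a bounded number of samples tells
the two models apart. Even with bounded degree, such a pair would not
give our result. A path with $m$ bounded derivatives needs time
$p^{-1/(2m)}$ to go from one model to the other and back, which leads
only to $n\gtrsim p^{1/4}$ under A3 and to nothing for affine
covariances. We instead build models whose graphs differ at one time,
while the samples cease to reveal the difference after time
$p^{-1/2}$. A separate line of work concerns the computational cost of
learning from moments \citep{BGS14,M15,J26}. Our bound places no
restriction on computation or on the statistics used.

Section~\ref{model} sets up the model, and Section~\ref{estimation}
describes the estimator used for the upper bounds. The result is
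stated in Section~\ref{theory} and proved in Section~\ref{proof},
with the proofs of the lemmas given in the appendix.

\section{The Model}
\label{model}

Let $V=\{1,\dots,p\}$. For $\thetav\in\mathbb R^{\binom p2}$ and
$\xv\in\{-1,1\}^p$, put
\[
H_{\thetav}(\xv)=\sum_{u<v}\theta_{uv}x_ux_v,\qquad
\Pm_{\thetav}(\xv)\propto e^{H_{\thetav}(\xv)},\qquad
\muv(\thetav)=\big(\E_{\thetav}[X_uX_v]\big)_{u<v}.
\]
We call $H_{\thetav}$ a Hamiltonian and identify it with the vector
$\thetav$. The data are independent observations
$\xv^t\sim\Pm_{\thetav^t}$ for $t\in\Tc_n=\{1/n,\dots,1\}$. The graph
$G^t$ is the support of $\thetav^t$. The covariance matrix
$\Sigmav^t=[\sigma^t_{uv}]$ has unit diagonal and off-diagonal part
$\muv(\thetav^t)$. The goal is to estimate $G^\tau$ at a given
$\tau\in[0,1]$.

\section{Estimation Procedure}
\label{estimation}

The upper bounds use an exhaustive neighborhood search in the spirit
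of \citet{BMS13}. Given a bandwidth $h$, let
$I=\{t\in\Tc_n:|t-\tau|\le h\}$. For a node $u$, a set
$U\subseteq V\setminus u$ with $|U|\le 2s$, and $z\in\{-1,1\}^U$, let
\[
r(\thetav_u;U,z)=\frac1{|I|}\sum_{t\in I}
\big(x_u^t-\tanh\langle\thetav_u,\xv^t_{\setminus u}\rangle\big)
\mathbf 1\{\xv_U^t=z\}.
\]
Let $\hat\thetav_u$ minimize $\max_{U,z}|r(\thetav_u;U,z)|$ over the
vectors in $[-\theta_{\max},\theta_{\max}]^{p-1}$ with at most $s$
non-zero entries. The estimated signed neighborhood of $u$ consists of
the entries of $\hat\thetav_u$ that exceed $\theta_{\min}/2$ in
absolute value. The constants $s,\theta_{\max},\theta_{\min}$ are
those of the next section.

\section{Main theoretical result}
\label{theory}

The constants in the following conditions do not depend on $n$ or $p$.
\begin{description}
\item[B1: Sparsity and signal strength] For all $t\in[0,1]$, the graph
  $G^t$ has maximum degree at most $s$ and
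  $\norm{\thetav^t}_\infty\le\theta_{\max}$. Every edge of $G^\tau$
  has $|\theta^\tau_{uv}|\ge\theta_{\min}$.
\item[B2: Smooth parameters] Every $t\mapsto\theta^t_{uv}$ is
  Lipschitz with constant $M$.
\item[B3: Smooth covariances] The derivatives of orders $1,\dots,m$ of
  every $t\mapsto\sigma^t_{uv}$ exist and are at most $M$ in absolute
  value.
\end{description}
Condition A3 of \citet{KX09} implies both B2 and B3 with $m=2$.

\begin{thm}\label{thm:main}
Fix $M>0$, an integer $m\ge1$ and $\tau\in[0,1]$.
\begin{enumerate}
\item For all $s,\theta_{\max},\theta_{\min}$ there is a constant $C$
  such that, with a suitable bandwidth, the procedure of
  Section~\ref{estimation} recovers the signed graph at $\tau$ with
  probability at least $1-\delta$ whenever
  \[
  n\ge C\log(p/\delta)\ \text{ under B1, B2},\qquad
  n\ge C\sqrt p\,\log(p/\delta)\ \text{ under B1, B3}.
  \]
\end{enumerate}
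Conversely, there are absolute constants
$s,\theta_{\max},\theta_{\min}>0$, and constants $c,C>0$ depending on
$(M,m)$ only, such that the following hold for all large $p$ and every
estimator $\hat G$ of the unsigned graph.
\begin{enumerate}
\setcounter{enumi}{1}
\item If $n\le c\sqrt p\log p$, some model satisfying B1 and B3 has
  \[
  \Pm[\hat G\ne G^\tau]\ge c\exp(-Cn/\sqrt p).
  \]
\item If $n\le c\sqrt p$, then $\Pm[\hat G\ne G^\tau]\ge c$ for some
  model satisfying B1 with
  $\Sigmav^t=\Sigmav^\tau+(t-\tau)\mathbf B$ for all $t\in[0,1]$. Here
  $\mathbf B$ is a fixed matrix, known to the estimator, with entries
  in $[-M,M]$.
\end{enumerate}
\end{thm}

{\bf Remarks:}
\begin{enumerate}
\item Gaussian models behave differently. Suppose that the variances
  are bounded, that B3 holds, and that the precision matrix at $\tau$
  has bounded entries and satisfies B1. A window of small constant
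  width estimates $\Sigmav^\tau$ to any fixed entrywise accuracy from
  $\mathcal O(\log p)$ observations. The CLIME estimator \citep{CLL11}
  then recovers the graph.
\item The models in parts 2 and 3 satisfy the dependency condition A1
  of \citet{KX09} at every time. Their covariance matrices have at
  most $s+1$ non-zero entries in each row, and the lower eigenvalue
  bounds follow from B1 (see Appendix~\ref{app:moment}).
\item The incoherence condition A2 of \citet{KX09} is not assumed in
  any part of the theorem, and we do not claim that our examples
  satisfy it.
\item The construction has $s=224$ and a large $\theta_{\max}$. We
  have not optimized these constants.
\end{enumerate}

Parts 1 and 2 match at polynomially small error probability.

\begin{cor}
With the constants of part 2, the smallest $n$ at which some estimator
has error probability at most $1/p$ over all models satisfying B1 and
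B3 is $\Theta(\sqrt p\log p)$, for every fixed $m\ge1$.
\end{cor}

\section{Proof of the main result}
\label{proof}

Below, $c$ and $C$ are positive constants that do not depend on
$n,p,t$ and may differ between occurrences.

The lower bound rests on a ferromagnet with $k\asymp p$ sites, whose
spins are products of four observed variables. Its magnetization is
invisible to pair correlations. We attach three kinds of small
subgraphs to it, called arms. The {\it signal} arms bias the
magnetization, at the cost of changing covariances by
$\mathcal O(k^{-1/2})$. A single {\it readout} arm turns the direction
of this bias into the presence or absence of one edge. The {\it gate}
arms expose the magnetization to pair correlations, with strength
proportional to $t-\tau$. We prescribe these correlations to be zero,
which forces the parameters to cancel the bias as soon as
$|t-\tau|\gg k^{-1/2}$. Table~\ref{table:outline} lists the steps.

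\begin{table}[t]
\centering
\caption{Steps of the proof.}\label{table:outline}
\begin{tabular}{l p{9cm}}
\hline\hline
Result & Role\\ \hline
Lemma~\ref{lem:moment} & Inverts the map from parameters to
covariances.\\
Lemmas~\ref{lem:blocks} and~\ref{lem:reference} & Give an unbiased
reference model with affine covariances.\\
Lemma~\ref{lem:readout}, Proposition~\ref{prop:tau} & Give the biased
model at time $\tau$.\\
Proposition~\ref{prop:mixture} & Hides the signal arms by random
signs.\\
Proposition~\ref{prop:gate} & Shows that the gate arms cancel the bias
away from $\tau$.\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The moment map and the upper bounds}

We start from the strong convexity of the log-partition function, a
standard tool \citep[compare][]{AAKS21}.

\begin{lem}\label{lem:moment}
Let $\Gc$ be a graph of maximum degree at most $s$, and put
$\kappa=e^{-4s\theta_{\max}}/(2s^2)$. Let
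$\thetav,\thetav',\Deltav,\dv$ be supported on $\Gc$, with
$\norm{\thetav}_\infty,\norm{\thetav'}_\infty\le\theta_{\max}$.
\begin{enumerate}
\item[(a)] $\Var_{\thetav}(H_{\Deltav})\ge\kappa\norm{\Deltav}_2^2$.
\item[(b)] $\kappa\norm{\thetav-\thetav'}_2^2\le
  \langle\thetav-\thetav',\muv(\thetav)-\muv(\thetav')\rangle$.
\item[(c)] If $\norm{\thetav}_\infty\le\theta_{\max}-1$ and
  $\norm{\dv}_2<\kappa$, exactly one vector $\thetav^*$ supported on
  $\Gc$ satisfies $\muv(\thetav^*)=\muv(\thetav)+\dv$ on the edges of
  $\Gc$. It has $\norm{\thetav^*-\thetav}_2\le1$ and
  $\KL(\Pm_{\thetav^*}\|\Pm_{\thetav})\le1$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Under B3, Lemma~\ref{lem:moment}(b) on the graph $G^t\cup G^\tau$,
which has degree at most $2s$, gives
$\norm{\thetav^t-\thetav^\tau}_2\le C\sqrt p\,|t-\tau|$. Fix
$\beta>0$. Taking $h=c/\sqrt p$ under B3, or $h=c$ under B2, we get
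$\norm{\thetav_u^t-\thetav_u^\tau}_1\le\beta$ for all $u$ and
$t\in I$. Hence $|\E\,r(\thetav_u^\tau;U,z)|\le\beta$. Every event
$\{\xv^t_U=z\}$ has probability at least
$c_0=(1+e^{2s\theta_{\max}})^{-2s}$, and $|I|\ge nh/2$ is a large
multiple of $\log(p/\delta)$. By Hoeffding's inequality and a union
bound over $(u,U,z)$, with probability at least $1-\delta$ all these
events have frequency at least $c_0/2$ and
$|r(\thetav_u^\tau;U,z)|\le2\beta$. In that case take $U$ to be the
union of the supports of $\hat\thetav_u$ and $\thetav_u^\tau$. For
every $z$,
\[
|\tanh\langle\hat\thetav_u,z\rangle-
\tanh\langle\thetav_u^\tau,z\rangle|\le8\beta/c_0 .
\]
Therefore $\norm{\hat\thetav_u-\thetav^\tau_u}_1\le
8\beta\cosh^2(s\theta_{\max})/c_0$, which is less than
$\theta_{\min}/2$ for small $\beta$.
\end{proof}

\subsection{A ferromagnet hidden from pair correlations}

We use the lattice gauge models of \citet{W71}, in which a local
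symmetry forces most correlations to vanish \citep{E75}. Their
four-spin interactions are produced by summing over auxiliary spins,
in the manner of \citet{F59}.

\paragraph{Geometry.}
Take the $L\times L$ square grid, with $k=L^2$ {\it sites}. An
{\it arm} is a pendant path with two edges. Attach a signal arm and a
gate arm to every site, and attach one readout arm to a site $o$. Let
$\mathcal K$ be the Cartesian product of this graph with the cycle on
$\{1,2,3,4\}$, and call the edges of $\mathcal K$ {\it links}.

Each vertex of the original graph becomes a {\it ring} of four links.
Each edge becomes a {\it tube}, with four links called rungs and four
square {\it faces}. Face $r$ of a tube consists of rungs $r$ and $r+1$
(modulo 4) and the link $(r,r+1)$ of each of the two rings. The ring
at the tip of each arm is also declared a face. Two faces are
{\it adjacent} if they share a link. A link lies in at most seven
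faces.

The faces are partitioned into {\it blocks}: the four faces of a grid
edge, and the nine faces of an arm. In an arm $\alpha$, faces 1 and 3
of the tube next to the tip are {\it special} and are denoted
$f_\alpha^1,f_\alpha^3$. They are not adjacent to each other or to any
face outside $\alpha$.

\paragraph{Spins.}
Each link $j$ carries a spin $x_j$. Each face $f$ carries eight
auxiliary spins $y_{f,a}$, indexed by $a\in\{-1,1\}^f$ with the
convention $y_{f,-a}=-y_{f,a}$. Sums over $a$ take one element of each
pair $\pm a$. There are $\Theta(k)$ spins, and all of them are
observed. We choose $L$ as large as possible and add isolated nodes to
reach $p$, so that $k\asymp p$.

Let $\pi(a)=\prod_ja_j$ and $S_f=\pi(x_f)$. For a site $i$, let $Z_i$
be the product of the four spins on its ring. Put
$\tilde y_{f,a}=y_{f,ax_f}$, where $ax_f$ is the coordinatewise
product, and call $\omega_f=(S_f,\tilde y_f)$ the {\it state} of $f$.
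The map $(x,y)\mapsto(x,\tilde y)$ is a bijection.

If $F$ is a function of the states of some faces, its {\it free law}
is the law proportional to $e^F$ on all values of these states. For a
block $b$, let $\chi_b=\prod_{f\in b}S_f$. Let $Z_b=Z_iZ_{i'}$ if $b$
belongs to the grid edge $ii'$, and $Z_b=Z_i$ if $b$ is an arm at $i$.

\begin{lem}\label{lem:blocks}
Suppose that the Hamiltonian is $\sum_bF_b$, where $F_b$ is a function
of the states in block $b$ and has free law $Q_b$. Then $Z$ has law
proportional to $\prod_b(1+Q_b[\chi_b]Z_b)$. Given $Z$, the blocks are
independent, with laws $Q_b(\,\cdot\mid\chi_b=Z_b)$.
\end{lem}

\paragraph{Symmetries.}
A {\it flip} reverses $x$ on a set of links and leaves $\tilde y$
fixed. In the variables $(x,y)$ it is a signed permutation of the
spins, which permutes auxiliary spins only within faces. Flips
therefore map Ising models to Ising models, and they act on parameter
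vectors and mean vectors by commuting orthogonal maps.

For $j\in f$, define the linear forms
\[
Y_{f,j}=\sum_aa_jy_{f,a},\qquad Y^*_{f,j}=\sum_a\pi(a)a_jy_{f,a}.
\]
Together with the $x_j$ they are an orthogonal basis of all linear
forms. We say that $x_j,Y_{f,j},Y^*_{f,j}$ have {\it type} $j$.
Substitution gives
\begin{equation}\label{eq:forms}
x_jY_{f,j}=\sum_aa_j\tilde y_{f,a},\qquad
D_{f,j}:=x_jY^*_{f,j}=S_f\sum_a\pi(a)a_j\tilde y_{f,a}.
\end{equation}
So a product of two forms of the same type is a function of the states
of at most two faces, which are adjacent. We call it a
{\it basic product}.

Let $\Gamma$ be the group generated by the flips of all links at one
vertex of $\mathcal K$. It fixes every state, and it reverses a form
of type $j$ exactly when it reverses $x_j$. For any two links, some
generator reverses exactly one of them. Hence the space $\Vc$ of
$\Gamma$-invariant Hamiltonians is spanned by the basic products, with
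constant terms dropped.

Let $\Gc$ join two spins whenever they occur in forms of the same
type. A type involves at most $57$ spins and a spin occurs in at most
four types, so $\Gc$ has degree at most $s=224$. All flips preserve
$\Gc$, and every vector in $\Vc$ is supported on $\Gc$. If
$\thetav\in\Vc$, then $\muv(\thetav)\in\Vc$. In particular, {\it all
covariances outside $\Gc$ vanish}.

Two more kinds of flips are needed.
\begin{itemize}
\item $\xi_\alpha$ reverses rungs 2 and 3 of the tube next to the tip
  of $\alpha$. It fixes $Z$, and it reverses $S_f$ exactly for
  $f=f^1_\alpha,f^3_\alpha$.
\item $\zeta$ reverses the link $(1,2)$ of every ring except the tips.
  It sends $Z$ to $-Z$, and it reverses $S_f$ exactly for the faces
  $f^1_\alpha$ of all arms.
\end{itemize}
For $r=1,3$, let $\Vc_\alpha^r$ be spanned by the basic products in
which exactly one factor is a form $Y^*_{f^r_\alpha,j}$. Let $\Vc_0$
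be spanned by all the remaining basic products. No two special faces
are adjacent, so \eqref{eq:forms} gives
\begin{equation}\label{eq:decomp}
\Vc=\Vc_0\oplus\bigoplus_\alpha\Vc_\alpha,\qquad
\Vc_\alpha=\Vc^1_\alpha\oplus\Vc^3_\alpha .
\end{equation}
Here $\xi_\alpha$ acts as $-1$ on $\Vc_\alpha$, and $\zeta$ acts as
$-1$ on every $\Vc^1_\alpha$. Each acts as $+1$ on the other summands.
The decomposition is therefore orthogonal. An element $\Deltav$ of
$\Vc_\alpha$ is a function of the states of $\alpha$ and involves only
spins of $\alpha$, so
$\norm{H_{\Deltav}}_\infty\le C\norm{\Deltav}_2$.

\subsection{The reference model}

For weights $w_+=1$ and $w_->0$, consider the Hamiltonian on the
twelve spins of one face
\[
F_K=\sum_aw_{\pi(a)}\,y_{f,a}\langle a,x_f\rangle
=\sum_aw_{\pi(a)S_f}\,\tilde y_{f,a}\langle a,\mathbf 1\rangle .
\]
Summing $e^{F_K}$ over $\tilde y_f$ gives a multiple of
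$\cosh(4w_{S_f})\cosh^4(2w_{-S_f})$. This is proportional to
$e^{KS_f}$, where
\[
K=\phi(w_-)-\phi(1),\qquad
\phi(w)=2\log\cosh2w-\tfrac12\log\cosh4w .
\]
Since $\phi'>1$ on $[1,\infty)$, this defines $F_K$ for $K$ near zero
and for all $K\ge0$, with $w_-\ge1$ in the latter case. Under the free
law,
\begin{equation}\label{eq:face}
\E[S_f]=\tanh K,\qquad
\E[D_{f,j}\mid S_f]=S_f\,(\tanh4w_{S_f}-2\tanh2w_{-S_f}).
\end{equation}
For $K\ge0$ the last bracket is at most $1-2\tanh2<0$. Note also that
$F_0$ does not depend on $S_f$.

Let $\nu(K)$ be the vector of pair correlations of the twelve-spin
model $F_K$. By the inverse function theorem, for small $|z|$ there is
a unique twelve-spin Hamiltonian $\tilde F_z$ with pair correlations
$\nu(0)+z\nu'(0)$, and $\tilde F_z=F_z+\mathcal O(z^2)$. By uniqueness
it is $\Gamma$-invariant, hence a function of $\omega_f$. Fix
$\gamma_0>0$ such that, for $|z|\le\gamma_0$, $\tilde F_z$ is defined
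and its free law has $|\E S_f|\ge|z|/2$.

For a constant $\gamma\in(0,\gamma_0]$, the reference parameter
$\thetav_0^t\in\Vc$ is the sum of the following face Hamiltonians:
\begin{itemize}
\item $F_{K_0}$ on the faces of grid edges, where $\tanh^4K_0=\tanh J$
  and $J$ is the absolute constant of Lemma~\ref{lem:grid} in the
  appendix;
\item $F_1$ on the seven non-special faces of every arm, and $F_0$ on
  every $f^1_\alpha$;
\item on $f^3_\alpha$, respectively $F_0$, $\tilde F_{\gamma(t-\tau)}$
  and $F_1$ for signal, gate and readout arms.
\end{itemize}
Write $R^t=\Pm_{\thetav_0^t}$. Fix an absolute constant
$\theta_{\max}$ with $\norm{\thetav_0^t}_\infty\le\theta_{\max}-1$ for
all $t$ and $\gamma$. This also fixes $\kappa$ in
Lemma~\ref{lem:moment}.

Every arm has $Q_\alpha[\chi_\alpha]=0$. By Lemma~\ref{lem:blocks},
under $R^t$ the vector $Z$ is the Ising ferromagnet on the grid with
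coupling $J$ and no field. The law $R^t$ is invariant under $\zeta$
and under $\xi_\alpha$ for signal arms. At $t=\tau$ it is also
invariant under $\xi_\alpha$ for gate arms.

\begin{lem}\label{lem:reference}
\begin{enumerate}
\item[(a)] Every entry of $\muv(\thetav^t_0)$ is affine in $t$, with
  slope at most $C\gamma$ in absolute value.
\item[(b)] For all $\Deltav\in\Vc$,
  $\Var_{R^\tau}(H_{\Deltav})\le C\norm{\Deltav}_2^2$.
\end{enumerate}
In both parts $C$ is an absolute constant.
\end{lem}

We choose $\gamma$ so that the slopes are at most $M/2$.

\subsection{The model at the time of interest}

Denote the readout arm by $*$ and its reference Hamiltonian by $F_*$.
Each link $j$ of $f^1_*$ lies in exactly one other face $f(j)$. A
{\it cross pair} consists of an auxiliary spin of $f_*^1$ and an
auxiliary spin of some $f(j)$. Cross pairs have zero coupling in the
reference model. The Hamiltonian
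\[
A=\sum_{j\in f^1_*}Y_{f^1_*,j}\,Y_{f(j),j}\in\Vc_0
\]
has coefficient $A_e=\pm1$ on every cross pair $e$. The next lemma
concerns a fixed finite system that does not depend on $k$.

\begin{lem}\label{lem:readout}
There are triples $(\rho,\lambda,q)\in(0,1)\times\mathbb R\times\Vc^1_*$
arbitrarily close to zero with the following two properties.
\begin{enumerate}
\item[(a)] Every element of $\Vc^1_*$ has mean zero under the law
  proportional to $(1+\rho\chi_*)\exp(F_*+\lambda A+q)$ on the states
  of the readout arm.
\item[(b)] Some cross pair $e$ has $\lambda A_e=q_e\ne0$.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:tau}
There are an absolute constant $\theta_{\min}>0$, a pair $e$ in the
readout arm and a vector $\thetav^+\in\Vc$ such that the following
hold, with $\dv=\muv(\thetav^+)-\muv(\thetav_0^\tau)$.
\begin{enumerate}
\item[(a)] The non-zero entries of $\thetav^+$ are at least
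  $\theta_{\min}$ in absolute value. Moreover, $\theta^+_e\neq0$ and
  $(\zeta\thetav^+)_e=0$.
\item[(b)] For a signal arm, the component $\dv_\alpha$ of $\dv$ in
  $\Vc_\alpha$ has $\norm{\dv_\alpha}_2\le Ck^{-1/2}$. For a gate or
  readout arm, $\dv$ has no component in $\Vc^1_\alpha$.
\item[(c)] $\norm{\dv}_2<\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
Take a triple from Lemma~\ref{lem:readout} with $\rho\le1/8$. Obtain
$\thetav^+$ from $\thetav_0^\tau$ by adding $\lambda A+q$, and by
replacing $F_0$ with $F_\epsilon$ on both special faces of every
signal arm. By Lemma~\ref{lem:blocks}, the signal arms multiply the
law of $Z$ by $e^{\beta\bar Z}$, up to a constant, where
\[
\bar Z=k^{-1}\sum_iZ_i,\qquad
\tanh(\beta/k)=\tanh^7(1)\tanh^2\epsilon .
\]
Leave out the factor of the readout arm for the moment. By
Lemma~\ref{lem:grid}(a), the mean of $Z_o$ is then
\[
\frac{\E_{R^\tau}[Z_o\sinh\beta\bar Z]}{\E_{R^\tau}[\cosh\beta\bar Z]}
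\ge\frac{\beta/2-(\sinh\beta-\beta)}{\cosh\beta}\ge\frac\beta4,
\qquad 0\le\beta\le\tfrac12 .
\]
By continuity we can choose $\epsilon>0$ so that this mean is exactly
$\rho$, with $\beta\le4\rho$ and $\epsilon^2\le C\rho/k$. Under
$\Pm_{\thetav^+}$, the states of the readout arm then have exactly the
law in Lemma~\ref{lem:readout}(a).

We first prove (c). Put $\eta=\norm{\lambda A+q}_\infty$, the supremum
norm of this function. The likelihood ratio of $Z$ under
$\Pm_{\thetav^+}$ and $R^\tau$ is at most $e^{2\beta+2\eta}$. Given
$Z$, the blocks are independent under both laws. Their conditional
$\chi^2$-divergences are at most $C\epsilon^2$ for a signal arm, at
most $C\eta^2$ for the readout arm, and zero otherwise. Hence
\[
1+\chi^2(\Pm_{\thetav^+}\|R^\tau)\le e^{C(\rho+\eta)} .
\]
Since $\dv\in\Vc$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:reference}(b) give
\[
\norm{\dv}_2^2=\E_{\thetav^+}H_{\dv}-\E_{R^\tau}H_{\dv}
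\le C\norm{\dv}_2\big(e^{C(\rho+\eta)}-1\big)^{1/2}.
\]
The constants are absolute. We fix the triple, independently of $k$,
so small that (c) holds.

Outside the readout arm, all non-zero couplings are at least one in
absolute value. Inside it, they form a fixed finite list. This defines
$\theta_{\min}$. The flip $\zeta$ replaces $\lambda A+q$ with
$\lambda A-q$, so (a) follows from Lemma~\ref{lem:readout}(b).

For (b), the symmetries of $R^\tau$ show that $\muv(\thetav_0^\tau)$
has none of the components in question. Under $\Pm_{\thetav^+}$ and
given $Z$, a signal arm is within $C\epsilon$ in total variation of a
$\xi_\alpha$-invariant law, so $\norm{\dv_\alpha}_2\le C\epsilon$. For
a gate arm, $\Pm_{\thetav^+}$ is $\xi_\alpha$-invariant. For the
readout arm, we use Lemma~\ref{lem:readout}(a).
\end{proof}

\subsection{The two hypotheses}

We now prescribe the covariances and solve for the parameters. Let
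$\psi_t\in[0,1]$ satisfy $\psi_\tau=1$, and set
\begin{equation}\label{eq:path}
\muv^t=\muv(\thetav_0^t)+\dv-(1-\psi_t)\sum_{\alpha\ \rm signal}\dv_\alpha .
\end{equation}
By orthogonality,
$\norm{\muv^t-\muv(\thetav_0^t)}_2\le\norm{\dv}_2<\kappa$.
Lemma~\ref{lem:moment}(c) gives a unique $\thetav^t$ supported on
$\Gc$ whose means agree with $\muv^t$ on $\Gc$. By uniqueness,
$\thetav^\tau=\thetav^+$ and $\thetav^t$ is $\Gamma$-invariant.
Therefore $\muv(\thetav^t)=\muv^t$ on {\it all} pairs. Writing
$P^t=\Pm_{\thetav^t}$, we also have
\begin{equation}\label{eq:close}
\norm{\thetav^t}_\infty\le\theta_{\max},\qquad \KL(P^t\|R^t)\le1 .
\end{equation}

Let $\Xi\cong\{-1,1\}^k$ be generated by the flips $\xi_\alpha$ of the
signal arms. The first hypothesis consists of the paths
$t\mapsto\xi\thetav^t$, $\xi\in\Xi$, and the second of the paths
$t\mapsto\zeta\xi\thetav^t$. All of them satisfy B1. The pair $e$ is
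an edge of $G^\tau$ under the first hypothesis and is not under the
second. Put
\[
\Pi=2^{-k}\sum_{\xi\in\Xi}\bigotimes_{t\in\Tc_n}\xi P^t,\qquad
\bar P^t=2^{-k}\sum_{\xi\in\Xi}\xi P^t,\qquad
\bar\Pi=\bigotimes_{t\in\Tc_n}\bar P^t .
\]
We compare $\Pi$ with $\bar\Pi$ by the second moment method
\citep{IS03}, and then $\bar\Pi$ with $\zeta\bar\Pi$. There is no
formula for $\thetav^t$, so both steps rely on the following identity.
Suppose that a law is proportional to $P_0e^{\Lambda}$, where $P_0$ is
invariant and $\Lambda$ is odd under some involution. Averaging over
the involution gives
\begin{equation}\label{eq:tanh}
\E[F]=\E[F\tanh\Lambda]\qquad\text{for every odd }F .
\end{equation}

\begin{prop}\label{prop:mixture}
For a signal arm $\alpha$, the component $H^t_\alpha$ of
$H_{\thetav^t}$ in $\Vc_\alpha$ satisfies
$\norm{H_\alpha^t}_\infty\le C\psi_tk^{-1/2}$. Moreover, with
$N=|\{t\in\Tc_n:\psi_t\ne0\}|$,
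\[
1+\chi^2(\Pi\|\bar\Pi)\le\exp(CN^2/k).
\]
\end{prop}

\begin{proof}
Let $\thetav^t_\alpha$ be the coefficient vector of $H_\alpha^t$. By
\eqref{eq:close}, $\norm{H^t_\alpha}_\infty\le C$. Apply
Lemma~\ref{lem:moment}(a), and \eqref{eq:tanh} with the involution
$\xi_\alpha$:
\[
c\norm{\thetav^t_\alpha}_2^2\le
\E_{P^t}[H^t_\alpha\tanh H^t_\alpha]=\E_{P^t}[H^t_\alpha]
=\langle\thetav^t_\alpha,\muv^t\rangle
=\psi_t\langle\thetav^t_\alpha,\dv_\alpha\rangle .
\]
The first claim follows from Proposition~\ref{prop:tau}(b).

Put $T_{\alpha,t}=\tanh H^t_\alpha(\xv^t)$. If $\xi$ corresponds to
the signs $(\varepsilon_\alpha)$, the density of $\xi P^t$ with
respect to $\bar P^t$ is
$\prod_\alpha(1+\varepsilon_\alpha T_{\alpha,t})$. Under $\bar\Pi$,
the array $(T_{\alpha,t})$ is invariant in law under reversing any one
entry. Thus, with independent uniform signs $\varepsilon,\varepsilon'$,
\[
1+\chi^2(\Pi\|\bar\Pi)
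=\E_{\bar\Pi}\E_{\varepsilon,\varepsilon'}\prod_{\alpha,t}
(1+\varepsilon_\alpha\varepsilon'_\alpha T_{\alpha,t}^2)
\le\E_{\bar\Pi}\prod_\alpha\cosh\Big(\sum_tT_{\alpha,t}^2\Big).
\]
Each inner sum is at most $CN/k$, and $\cosh z\le e^{z^2/2}$.
\end{proof}

The next proposition produces the time scale $k^{-1/2}$, whatever the
choice of $\psi$.

\begin{prop}\label{prop:gate}
For every $t\in[0,1]$,
\[
\KL(\bar P^t\|\zeta\bar P^t)\le
C\min\Big\{1,\frac1{k(t-\tau)^2}\Big\}.
\]
\end{prop}

\begin{proof}
Averaging over $\Xi$ replaces $e^{H^t_\alpha}$ by $\cosh H^t_\alpha$
for each signal arm. Let $W_i$ be the $\zeta$-odd part of
$\log\cosh H^t_\alpha$ for the signal arm at site $i$, and let
$W=\sum_iW_i$. By Proposition~\ref{prop:mixture}, $|W_i|\le C/k$. Let
$\mathcal U$ be the sum of the spaces $\Vc^1_\alpha$ over the gate and
readout arms. By \eqref{eq:decomp}, the $\zeta$-odd part of
$\log\bar P^t$ is $\Lambda=W+U_0$ for some $U_0\in\mathcal U$.

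The vector $\muv^t$ is orthogonal to $\mathcal U$, by
Proposition~\ref{prop:tau}(b) and the $\zeta$-invariance of $R^t$.
Every $U\in\mathcal U$ is $\Xi$-invariant, so it has mean zero under
$\bar P^t$ as well as under $P^t$. Take expectations under $\bar P^t$
and use \eqref{eq:tanh} with the involution $\zeta$. For any
$U\in\mathcal U$,
\[
\E\tanh^2\Lambda\le\E[\Lambda\tanh\Lambda]=\E\Lambda=\E[W-U]
=\E[(W-U)\tanh\Lambda].
\]
The Cauchy--Schwarz inequality now gives $\E\Lambda\le\E(W-U)^2$.
Since $W-U$ is $\Xi$-invariant,
\begin{equation}\label{eq:projection}
\KL(\bar P^t\|\zeta\bar P^t)=2\E\Lambda
\le2\inf_{U\in\mathcal U}\E_{P^t}(W-U)^2 .
\end{equation}
Taking $U=0$ gives the constant bound.

For $t\ne\tau$, we choose $U$ with the help of the reference law. By
Lemma~\ref{lem:blocks}, $\E_{R^t}[W_i\mid Z]$ depends only on $Z_i$.
It is odd by $\zeta$-invariance, so it equals $g_iZ_i$ with
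$|g_i|\le C/k$. For the gate arm $\alpha$ at $i$, let
$D_i=D_{f^1_\alpha,j}\in\mathcal U$, where $j$ is any link of
$f^1_\alpha$. Given $Z$, the other eight faces of this arm are
independent with their free laws, and $S_{f^1_\alpha}$ is $Z_i$ times
the product of their signs. By \eqref{eq:face},
\[
\E_{R^t}[D_i\mid Z]=b_tZ_i,\qquad
b_t=(\tanh4-2\tanh2)\tanh^7(1)\,\E_{R^t}S_{f^3_\alpha},
\]
and so $|b_t|\ge c|t-\tau|$. Take $U=\sum_i(g_i/b_t)D_i$. Under $R^t$
and given $Z$, the variable $W-U$ is a sum of $k$ independent centered
terms, each bounded by $C/(k|t-\tau|)$. Hoeffding's inequality gives
\[
\E_{R^t}\exp\big(ck(t-\tau)^2(W-U)^2\big)\le2 .
\]
The entropy inequality $\E_PF\le\KL(P\|R)+\log\E_Re^F$ and
\eqref{eq:close} yield $\E_{P^t}(W-U)^2\le C/(k(t-\tau)^2)$.
Substituting into \eqref{eq:projection} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
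Summing Proposition~\ref{prop:gate} over $\Tc_n$ gives
$\KL(\bar\Pi\|\zeta\bar\Pi)\le C(1+n/\sqrt k)$. For any laws $P,Q$ and
any event $\Omega$, we have
$P(\Omega^c)+Q(\Omega)\ge\frac12e^{-\KL(P\|Q)}$, and the total
variation distance is at most $\frac12\sqrt{\chi^2(P\|Q)}$
\citep[Chapter 2]{T09}. Take $\Omega=\{e\in\hat G\}$ and use
Proposition~\ref{prop:mixture}. One of the paths in the two hypotheses
has
\begin{equation}\label{eq:risk}
\Pm[\hat G\ne G^\tau]\ge
\frac{\Pi(\Omega^c)+\zeta\Pi(\Omega)}2
\ge\frac14e^{-C(1+n/\sqrt k)}-\frac12\big(e^{CN^2/k}-1\big)^{1/2}.
\end{equation}

For part 3, take $\psi_t\equiv1$, so that $N=n$. By \eqref{eq:path}
and Lemma~\ref{lem:reference}(a), the covariance matrix of every path
is affine. All the paths have the slope of the reference model,
because that model is invariant under $\zeta$ and $\Xi$. If
$n\le c\sqrt p$ with $c$ small, the right side of \eqref{eq:risk} is
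at least a positive constant.

For part 2, fix a smooth function $\psi:\mathbb R\to[0,1]$, supported
in $[-1,1]$, with $\psi(0)=1$. Take $\psi_t=\psi((t-\tau)/h)$ with
$h=k^{-1/(4m)}$. The last term of \eqref{eq:path} adds at most
$Ck^{-1/2}h^{-m}=Ck^{-1/4}$ to each of the first $m$ derivatives of a
covariance. So B3 holds for large $p$. Let $n\le c\sqrt p\log p$.
Since $N\le2nh+1$, the subtracted term in \eqref{eq:risk} is
$\mathcal O(p^{-1/(4m)}\log p)$. For small $c$, the first term is at
least a constant multiple of $p^{-1/(8m)}$. Hence the right side of
\eqref{eq:risk} is at least half of its first term for large $p$.
\end{proof}

\section{Conclusion}

For Ising models of bounded degree, the two smoothness assumptions of
\citet{KX09} lead to very different sample sizes. Smooth parameters
permit order $\log p$, while smooth covariances require order
$\sqrt p\log p$ at error probability $1/p$. Several questions remain.
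At constant error probability, our bounds differ by a factor of
$\log p$. We do not know whether the incoherence condition, combined
with smooth covariances, restores a logarithmic sample size. Finally,
our construction uses a ferromagnet at low temperature, and it would
be interesting to find the smallest coupling strength at which a power
of $p$ becomes necessary.

\appendix
\section{Low temperature inequalities}

The following estimates are classical. The proof combines the argument
of \citet{P36} with an exchange of clusters between two copies, as in
\citet{vdB93}.

\begin{lem}\label{lem:grid}
There is an absolute constant $J>0$ such that the following hold for
the Ising model on the $L\times L$ grid with coupling $J$, no field
and free boundary.
\begin{enumerate}
\item[(a)] $\E[Z_iZ_{i'}]\ge1/2$ for all sites $i,i'$.
\item[(b)] If $\varphi_i$ is an even function of the spins at $i$ and
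  its neighbors, then
  $\Var(\sum_i\varphi_i)\le C\sum_i\norm{\varphi_i}_\infty^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of grid edges whose endpoints disagree.
Its possible values, the cuts, are the edge sets that meet every unit
square in an even number of edges. Its law is proportional to
$e^{-2J|\mathcal C|}$. Call two edges adjacent if they lie on a common
unit square. Every union of components of a cut is a cut, and at most
$C^\ell$ connected sets of $\ell$ edges contain a given edge. Deleting
a component shows that a given set of $\ell$ edges is a component of
$\mathcal C$ with probability at most $e^{-2J\ell}$.

(a) If $Z_i\ne Z_{i'}$, some component separates $i$ from $i'$. If it
has $\ell$ edges, it lies in a rectangle with sides of length at most
$\ell$. When $\ell<L-1$, the sites outside this rectangle are
connected, so the rectangle contains $i$ or $i'$. In every case the
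component is within $\ell_\infty$-distance $\ell$ of $i$ or $i'$. Thus
$\Pm[Z_i\ne Z_{i'}]\le\sum_{\ell\ge1}C\ell^2(Ce^{-2J})^\ell\le1/4$ for
large $J$.

(b) The function $\varphi_i$ depends only on the restriction of
$\mathcal C$ to the set $E_i$ of edges at $i$. Let $\mathcal C'$ be an
independent copy of $\mathcal C$. Exchange $\mathcal C$ and
$\mathcal C'$ on all components of $\mathcal C\cup\mathcal C'$ that
meet $E_i$. This is a measure-preserving involution. It reverses
$\varphi_i(\mathcal C)-\varphi_i(\mathcal C')$, and it fixes
$\varphi_{i'}(\mathcal C)-\varphi_{i'}(\mathcal C')$ unless some
component meets both $E_i$ and $E_{i'}$. So
$|\Cov(\varphi_i,\varphi_{i'})|$ is at most
$2\norm{\varphi_i}_\infty\norm{\varphi_{i'}}_\infty$ times the
probability of such a component.

By deletion from both copies, a given set of $\ell$ edges is a
component of $\mathcal C\cup\mathcal C'$ with probability at most
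$(3e^{-2J})^\ell$. For large $J$, the probability in question is
therefore at most $Ce^{-\norm{i-i'}_\infty}$. This is summable in
$i'$, which proves (b).
\end{proof}

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

A greedy coloring splits the edges of $\Gc$ into at most $2s^2$
induced matchings. Choose one that carries at least a fraction
$1/(2s^2)$ of $\norm{\Deltav}_2^2$, and condition on all spins outside
it. The matched pairs become independent, and the law of each has
density at least $e^{-4s\theta_{\max}}$ with respect to the uniform
law. A pair $uv$ contributes $\Delta_{uv}x_ux_v$ plus a linear
function to $H_{\Deltav}$. Under the uniform law this contribution has
variance at least $\Delta_{uv}^2$, so its conditional variance is at
least $e^{-4s\theta_{\max}}\Delta_{uv}^2$. This proves (a).

The log-partition function $\Phi$ has gradient $\muv$, and (a) bounds
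its Hessian from below. Integrating along a segment gives (b).

For (c), minimize $\Phi(\cdot)-\langle\cdot,\muv(\thetav)+\dv\rangle$
over the vectors supported on $\Gc$ in the unit ball around $\thetav$.
By (b), the outward derivative on the boundary is at least
$\kappa-\norm{\dv}_2>0$. So the minimizer $\thetav^*$ is interior and
solves the equation. The solution is unique because $\Phi$ is strictly
convex. The two Kullback--Leibler divergences between
$\Pm_{\thetav^*}$ and $\Pm_{\thetav}$ add up to
$\langle\thetav^*-\thetav,\dv\rangle\le1$. \hfill$\Box$

\medskip
The proof of (a), with $s+1$ independent sets in place of the
matchings, shows that the eigenvalues of $\Sigmav^t$ are at least
$\cosh^{-2}(s\theta_{\max})/(s+1)$ under B1. The variance function in
the nodewise Fisher information is at least
$\cosh^{-2}(s\theta_{\max})$. These facts give the lower bounds in
Remark 2.

\subsection{Proof of Lemma~\ref{lem:blocks}}

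Consider first the uniform law, under which $\tilde y$ is uniform and
independent of $x$. Condition on all ring spins. Different tubes have
disjoint rungs, so their face signs are independent. The four signs of
a tube are uniform, subject to their product being equal to the
product of the spins on its two rings. The ring products are
independent uniform signs. Averaging over the two ring products inside
each arm shows that $Z$ is uniform and that, given $Z$, the blocks are
independent and uniform on $\{\chi_b=Z_b\}$. Multiplying by
$\prod_be^{F_b}$ proves the lemma, because
$Q_b(\chi_b=Z_b)=\frac12(1+Q_b[\chi_b]Z_b)$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:reference}}

(a) It suffices to consider the means of basic products. Since $Z_i$
is uniform and $Q_\alpha[\chi_\alpha]=0$, the marginal law of an arm
is $Q_\alpha$, under which its nine states are independent.

A product that involves a special face of a gate arm $\alpha$ depends
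only on that arm. Its mean is therefore constant in $t$ unless it
involves $f^3_\alpha$. In that case, by \eqref{eq:forms} and
independence, its mean is a fixed affine function of
$\nu(0)+\gamma(t-\tau)\nu'(0)$.

All other products have constant means. Indeed, the law of $Z$ does
not depend on $t$, and given $Z$ the non-special faces of a gate arm
are independent with their free laws.

(b) The component of $\Deltav$ in $\Vc^1_*$ has supremum norm at most
$C\norm{\Deltav}_2$, so we may assume that it vanishes. Expand the
quadratic form $H_{\Deltav}$ in the orthogonal basis of linear forms,
and group the basic products by site. This gives
$H_{\Deltav}=\sum_iH_i$, where $H_i$ depends only on the blocks
attached to $i$ and
$\sum_i\norm{H_i}^2_\infty\le C\norm{\Deltav}_2^2$.

Given $Z$, the terms $H_i$ and $H_{i'}$ are independent unless $i,i'$
are equal or neighbors. Hence
$\E\Var(H_{\Deltav}\mid Z)\le C\norm{\Deltav}_2^2$. For a signal or
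gate arm, the products in $\Vc^1_\alpha$ have conditional mean zero,
because $\xi_\alpha$ preserves $R^\tau$ and $Z$. All remaining
products are $\zeta$-even. So $\E[H_i\mid Z]$ is an even function of
the spins at $i$ and its neighbors, and Lemma~\ref{lem:grid}(b) gives
$\Var(\E[H_{\Deltav}\mid Z])\le C\norm{\Deltav}_2^2$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:readout}}

When $\rho=0$, the choice $q=0$ satisfies (a) for every $\lambda$, by
$\zeta$-invariance. At the origin, the Jacobian of the equations (a)
with respect to $q$ is the covariance matrix of a basis of $\Vc^1_*$.
It is invertible, because a non-zero Hamiltonian is not constant. The
implicit function theorem gives a smooth solution $q(\lambda,\rho)$
near the origin, with $q(\lambda,0)=0$.

We claim that, for every small $\rho>0$, the vector $q(0,\rho)$ is
non-zero on some cross pair. Suppose not. Then it involves only the
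twelve spins of $f=f^1_*$, and so it is a function of $\omega_f$. The
nine states are independent under the free law $Q$ of $F_*+q(0,\rho)$.
Let $j$ be a rung of $f$, and put $f'=f(j)$, $D=D_{f,j}$ and
$D'=D_{f',j}$. Both $D$ and $DD'$ belong to $\Vc^1_*$. With
$\rho'=\rho\tanh^7(1)$, their equations in (a) read
\[
Q[D]+\rho'\,Q[DS_f]\,Q[S_{f'}]=0,\qquad
Q[D]\,Q[D']+\rho'\,Q[DS_f]\,Q[D'S_{f'}]=0 .
\]
It follows that $Q[DS_f]\Cov_Q(D',S_{f'})=0$. By \eqref{eq:face}, the
first factor tends to $\tanh4-2\tanh2\ne0$ as $\rho\to0$. The second
factor is non-zero, because $Q[D'\mid S_{f'}]$ has the sign of
$-S_{f'}$. This contradiction proves the claim.

There are finitely many cross pairs, so one of them, $e$, has
$q_e(0,\rho)\ne0$ along a sequence $\rho\downarrow0$. Consider the
equation $\lambda A_e=q_e(\lambda,\rho)$. Since $A_e=\pm1$ and
$\partial_\lambda q_e(0,0)=0$, it has a solution $\lambda(\rho)$ that
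tends to zero with $\rho$. Along the chosen sequence
$\lambda(\rho)\ne0$, as otherwise $q_e(0,\rho)=0$. The triples
$(\rho,\lambda(\rho),q(\lambda(\rho),\rho))$ satisfy (a) and (b).
\hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Anshu et al.(2021)]{AAKS21}
A.~Anshu, S.~Arunachalam, T.~Kuwahara and M.~Soleimanifar.
Sample-efficient learning of interacting quantum systems.
{\it Nature Physics}, 17, 2021.

\bibitem[Bento and Montanari(2011)]{BM11}
J.~Bento and A.~Montanari. On the trade-off between complexity and
correlation decay in structural learning algorithms. arXiv:1110.1769.

\bibitem[Bresler et al.(2013)]{BMS13}
G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random
fields from samples: some observations and algorithms.
{\it SIAM J. Comput.}, 42, 2013.

\bibitem[Bresler et al.(2014)]{BGS14}
G.~Bresler, D.~Gamarnik and D.~Shah. Hardness of parameter estimation
in graphical models. In {\it NIPS}, 2014.

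\bibitem[Cai et al.(2011)]{CLL11}
T.~Cai, W.~Liu and X.~Luo. A constrained $\ell_1$ minimization
approach to sparse precision matrix estimation.
{\it J. Amer. Statist. Assoc.}, 106, 2011.

\bibitem[Elitzur(1975)]{E75}
S.~Elitzur. Impossibility of spontaneously breaking local symmetries.
{\it Phys. Rev. D}, 12, 1975.

\bibitem[Fisher(1959)]{F59}
M.~E. Fisher. Transformations of Ising models. {\it Phys. Rev.}, 113,
1959.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu.~I. Ingster and I.~A. Suslina. {\it Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jayakumar et al.(2026)]{J26}
A.~Jayakumar, S.~Shukla, M.~Vuffray, A.~Y. Lokhov and S.~Misra.
Computationally sufficient statistics for Ising models.
arXiv:2602.12449.

\bibitem[Kolar and Xing(2009)]{KX09}
M.~Kolar and E.~P. Xing. Sparsistent estimation of time-varying
discrete Markov random fields. arXiv:0907.2337.

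\bibitem[Kolar et al.(2010)]{KSAX10}
M.~Kolar, L.~Song, A.~Ahmed and E.~P. Xing. Estimating time-varying
networks. {\it Ann. Appl. Stat.}, 4, 2010.

\bibitem[Lu et al.(2018)]{LKL18}
J.~Lu, M.~Kolar and H.~Liu. Post-regularization inference for
time-varying nonparanormal graphical models.
{\it J. Mach. Learn. Res.}, 18, 2018.

\bibitem[Montanari(2015)]{M15}
A.~Montanari. Computational implications of reducing data to
sufficient statistics. {\it Electron. J. Stat.}, 9, 2015.

\bibitem[Peierls(1936)]{P36}
R.~Peierls. On Ising's model of ferromagnetism.
{\it Proc. Cambridge Philos. Soc.}, 32, 1936.

\bibitem[Santhanam and Wainwright(2012)]{SW12}
N.~Santhanam and M.~J. Wainwright. Information-theoretic limits of
selecting binary graphical models in high dimensions.
{\it IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[Tsybakov(2009)]{T09}
A.~B. Tsybakov. {\it Introduction to Nonparametric Estimation}.
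Springer, 2009.

\bibitem[van den Berg(1993)]{vdB93}
J.~van den Berg. A uniqueness condition for Gibbs measures, with
application to the 2-dimensional Ising antiferromagnet.
{\it Comm. Math. Phys.}, 152, 1993.

\bibitem[Wang and Kolar(2014)]{WK14}
J.~Wang and M.~Kolar. Inference for sparse conditional precision
matrices. arXiv:1412.7638.

\bibitem[Wegner(1971)]{W71}
F.~J. Wegner. Duality in generalized Ising models and phase
transitions without local order parameters. {\it J. Math. Phys.}, 12,
1971.

\bibitem[Xu et al.(2020)]{XCW20}
M.~Xu, X.~Chen and W.~B. Wu. Estimation of dynamic networks for
high-dimensional nonstationary time series. {\it Entropy}, 22, 2020.

\bibitem[Zhou et al.(2010)]{ZLW10}
S.~Zhou, J.~Lafferty and L.~Wasserman. Time varying undirected graphs.
{\it Machine Learning}, 80, 2010.

\end{thebibliography}
\end{document}
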